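# Stein Particles at Rest: A Logarithmic Resolution Floor for Gaussian-Kernel SVGD in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational distributional RL represents a multivariate return law by $M$ particles, which Stein variational gradient descent (SVGD) moves along a learned score. Its error bound contains a Wasserstein gap between the particles and the sampler, which is measured but not bounded. We bound this gap from below for particles at rest. Fix the dimension, the noise level, and a Gaussian kernel whose bandwidth is at most twice that level. For any score model with a bounded denoiser, every SVGD equilibrium is at distance $\Omega(1/\log M)$ from any fixed law with a density on the return box. If the particles are projected onto the box, the bound does not decrease with $M$ at all. Such a constant floor also holds at fixed points of the annealed, moment-matched update with plain steps and no resampling. On a one-state MDP with bandwidth and noise level $(\log M)^{-1/2}$, the order is exact: from almost every start, the SVGD flow either fails to converge or ends at distance $\Theta(1/\log M)$ from its target.

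## 1 Introduction

A distributional critic estimates the whole law of the return (Bellemare et al., 2017). For vector rewards, Haußmann and Kandemir (2026) propose Stein variational distributional RL (SVDRL). It learns the smoothed score of the return law, samples from it by reverse diffusion, and keeps $M$ Stein particles that SVGD (Liu and Wang, 2016) moves along the same score.

Their policy-evaluation bound (their Theorem 4(ii)) charges the particles their distance $\varepsilon_{\mathrm{St}}$ to the sampler law. They leave this term to measurement, because the SVGD drift is not globally dissipative (their Proposition 4). The resolution floor they prove for particles is $1/M$ (their Proposition 1). One might therefore hope that another argument bounds $\varepsilon_{\mathrm{St}}$ by a power of $1/M$ once the particles have settled, as holds for independent draws.

We show that no such bound exists for the Gaussian kernel they use. Resting particles are zeros of one analytic velocity field. Far outside the cloud this field points outward, so it cannot be arbitrarily small inside. The particles are therefore confined to a thin sublevel set of a polynomial, whose degree depends on the radius of the cloud in bandwidths and not on the number of particles (Theorem 1).

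For a bounded denoiser, the squared radius of an equilibrium is $O(\log M)$ (Lemma 1). At a fixed bandwidth this gives an error $\Omega(1/\log M)$ against any fixed law with a density (Theorem 2). Accuracy $\varepsilon$ then requires $\exp(\Omega(1/\varepsilon))$ particles. The median bandwidth of standard SVGD still leaves $\Omega(1/\log^2M)$ (Corollary 1). Projection onto the return box fixes the radius, and the floor becomes independent of $M$ (Theorems 2 and 3).

A one-state MDP shows that the bound can be attained in every dimension (Theorem 4). We know of no earlier Wasserstein lower bound of this kind for multivariate SVGD in fixed dimension. All our results concern clouds at rest, and we do not prove that SVGD converges.

## 2 Background and Notation

**Returns and Smoothed Scores.** Return laws $\eta^\pi$ are supported in a box $\mathcal Z\subset\mathbb R^d$ with center $0$, nonempty interior and circumradius $R_Z$. We write $\mathsf H_\sigma\mu=\mu*\mathcal N(0,\sigma^2I)$. The *denoiser* of a score model $s$ at level $\sigma$ is $z+\sigma^2s(z)$. We write $W_1$ for the Wasserstein distance, $|E|$ for volume, and $z^{(l)}$ for the coordinates of $z$.

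**SVGD.** Let $k(x,z)=e^{-\|x-z\|^2/(2h^2)}$. A cloud $z_{1:M}$, $M\ge2$, has empirical law $\hat\eta$ and velocity field

$$
\Phi(z)=\frac1M\sum_j\big[k(z_j,z)s(z_j)+\nabla_{z_j}k(z_j,z)\big]
=\frac1{Mh^2}\sum_jk(z_j,z)(z-a_j),\tag{1}
$$

where $a_j=z_j-h^2s(z_j)$. The *SVGD flow* is $\dot z_i=\Phi(z_i)$.

**Assumption 1 (Bounded denoiser).** For some $B\ge R_Z$, we have $\|z+\sigma^2s(z)\|\le B$ for all $z$. The bandwidth satisfies $0<h\le2\sigma$.

The exact score of $\mathsf H_\sigma\mu$ satisfies this with $B=R_Z$ for every $\mu$ on $\mathcal Z$, since its denoiser is a posterior mean. A learned model satisfies it once its denoiser is clipped to the box. We do not ask that $s$ be accurate, continuous or a gradient. SVDRL uses $h\in[0.1\sigma,2\sigma]$.

## 3 Stein Particles at Rest

**Definition 1 (Equilibria).** A cloud is a *free equilibrium* if $\Phi(z_i)=0$ for all $i$. A cloud in $\mathcal Z$ is a *boxed equilibrium* if there is an affine map $L$ with $\Phi(z_i)=L(z_i)$ for every particle in the interior of $\mathcal Z$.

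Rest points of projected SVGD are boxed equilibria with $L=0$. The affine term accounts for moment matching. Indeed, suppose that one SVGD step followed by an invertible affine map reproduces the cloud and clips no interior particle. Then $\Phi$ is affine on the interior particles.

**Definition 2 (Spread law).** Let $\ell>0$ and $\kappa\in(0,1)$. A law $Q$ is *$(\ell,\kappa)$-spread* if there is an open ball $U\subseteq\mathcal Z$ of radius $\ell$ such that $Q(E)\ge\kappa$ for every Borel $E\subseteq U$ with $|E|\ge(1-\kappa)|U|$.

Every law with a nonzero absolutely continuous part on $\mathcal Z$ is spread for some $(\ell,\kappa)$.

**Why Counting Positions Does Not Suffice.** Multivariate equilibria can have $M$ distinct particles. Take $d=2$, $s(z)=-z$, and a regular $M$-gon centered at $0$. The velocity at a vertex is radial. Its sign is that of $\sum_jk_j\,(1-(1+h^2)\cos\vartheta_j)$, where $k_j$ and $\vartheta_j$ are the kernel value and the angle to vertex $j$. This is positive for small polygons and negative for large ones, so some polygon is at rest. We therefore bound the volume that a cloud covers.

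## 4 Lower Bounds

The proofs are in Appendix A.

### 4.1 Holes in a Resting Cloud

**Theorem 1 (A resting cloud leaves holes).** For every $d$ and $\theta\in(0,1)$ there are $c,C>0$ with the following property. Let Assumption 1 hold and $R\ge\max\{B,h\}$. Let the cloud and an open ball $U$ of radius $\ell$ lie in $\{\|z\|\le R\}$. Suppose that, for some affine $L$,

$$
h\,\|\Phi(z_i)-L(z_i)\|\le\Big(\frac{\ell}{CR}\Big)^{CR^2/h^2}\qquad\text{for all }z_i\in U.\tag{2}
$$

Then at most a fraction $\theta$ of the volume of $U$ lies within distance $r=c\,\ell h^2/R^2$ of a particle.

Neither $r$ nor the tolerance (2) involves $M$. The proof uses only that (1) is a convex combination, so unequal particle weights do not help.

### 4.2 The Resolution Floor

**Lemma 1 (Radius of a free equilibrium).** Under Assumption 1, every free equilibrium satisfies

$$
\max_i\|z_i\|\le B+2\sqrt{(\sigma^2+h^2)\log M}\le B+5\sigma\sqrt{\log M}.
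$$

**Theorem 2 (Resolution floor).** Let Assumption 1 hold and let $Q$ be $(\ell,\kappa)$-spread. Put $R=B+5\sigma\sqrt{\log M}$ for a free equilibrium and $R=B+h$ for a boxed equilibrium. There is $c=c(d,\kappa)>0$ such that every equilibrium of either kind satisfies the following.

*(i)* $W_1(\hat\eta,Q)\ge c\,\ell h^2/R^2$.

*(ii)* If $Q$ is supported in $\mathcal Z$, some half-space $A=\{z:\lambda^\top z\le\tau\}$ has

$$
|\hat\eta(A)-Q(A)|\ge c\,(\ell/R)^{1/2}(h/R)^{d+1}.
$$

With everything but $M$ fixed, (i) is $\Omega(1/\log M)$ for free equilibria and $\Omega(1)$ for boxed ones. By (ii), some chance constraint is then misjudged by at least an inverse power of $\log M$, far more than the rounding error $1/M$. The law $Q$ can be the smoothed target, the sampler law or the true return law, whenever it is spread. So the floor is not smoothing bias.

**Corollary 1 (Median bandwidth).** Fix $\sigma$, $B$, and a law $Q$ with finite mean and a positive density on $\mathbb R^d$, such as $\mathsf H_\sigma\eta^\pi$. Let the denoiser be bounded by $B$. Let $h^2$ be the median squared pairwise distance of the cloud divided by $2\log(M+1)$. There is $c>0$ such that, for all large $M$, every free equilibrium has $W_1(\hat\eta,Q)\ge c/\log^2M$.

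### 4.3 The Annealed Update and Policy Evaluation

SVDRL takes finitely many steps at several levels. A cloud can be a fixed point of this update without resting at any single level.

**Definition 3 (Stein update).** Fix levels $\sigma_t$ and step sizes $\epsilon_t>0$ for $t=1,\dots,T$, and a bound $\Lambda_0$. Step $t$ replaces each particle $z$ by $\mathrm{proj}_{\mathcal Z}(z+\epsilon_t\Phi_t(z))$. Here $\Phi_t$ is the field of the current cloud, for any bandwidth in $[0.1\sigma_t,2\sigma_t]$ and any score model at level $\sigma_t$ whose denoiser is bounded by $B$. The update ends with $z\mapsto\mathrm{proj}_{\mathcal Z}(\Lambda z+b)$, where $\Lambda$ and $b$ may depend on the cloud and $\|\Lambda\|,\|b\|\le\Lambda_0$.

This is the SVDRL update without resampling or relaxation, with plain steps in place of Adam and with bounded moment matching.

**Theorem 3 (Fixed points of the Stein update).** Fix $\mathcal Z$, $B$, $(\sigma_t,\epsilon_t)_{t\le T}$, $\Lambda_0$ and $(\ell,\kappa)$. There is $c>0$, independent of $M$ and of the score models, with the following property. If a Stein update returns every particle to its place, then $W_1(\hat\eta,Q)\ge c$ for every $(\ell,\kappa)$-spread $Q$.

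**Corollary 2 (The Stein-particle gap).** Fix $\mathcal Z$, $B$, the parameters of Definition 3 and the sampler's noise grid. Let the denoiser be bounded by $B$ at all levels. Suppose that, at one iteration and one state–action pair, the Stein particles are either a fixed point of a Stein update or a boxed equilibrium for the field of one of its steps. Then $\varepsilon_{\mathrm{St}}\ge c$, where $c>0$ is independent of $M$, the MDP and the network.

For comparison, $M$ independent sampler draws are at expected distance $O(M^{-1/2}\log M+M^{-1/d})$ from the sampler law (Fournier and Guillin, 2015).

## 5 A Matching Example

The *fair-coin MDP* has one state, one action, $\gamma=\frac12$, and rewards uniform on $\{-\frac12,\frac12\}^d$. By binary expansion, its return law $\eta^\pi$ is uniform on $\mathcal Z=[-1,1]^d$.

**Theorem 4 (The floor is attained).** For every $d$ there are $c,C,M_0>0$ such that the following holds for $M\ge M_0$. Consider the fair-coin MDP with the exact score of $\mathsf H_\sigma\eta^\pi$ and $h=\sigma\in[1/\log M,1]$.

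*(i)* For Lebesgue-almost every initial cloud, if the SVGD flow converges, its limit satisfies

$$
W_1(\hat\eta,\mathsf H_\sigma\eta^\pi)\le C\sigma/\sqrt{\log M}.\tag{3}
$$

*(ii)* If $M$ is a $d$-th power, a free equilibrium satisfying (3) exists.

*(iii)* For $\sigma=(\log M)^{-1/2}$, the clouds of (i) and (ii) satisfy

$$
\frac c{\log M}\le W_1(\hat\eta,\mathsf H_\sigma\eta^\pi)\le\frac C{\log M}.
$$

The bandwidth in (iii) has the order of the median bandwidth. There, $M$ converged Stein particles are as accurate, up to constants, as $(\log M)^d$ well-placed weighted points.

## 6 Related Work

**Finite-Particle Rates.** Shi and Mackey (2023) prove a rate of $(\log\log M)^{-1/2}$ in kernel Stein discrepancy. Banerjee et al. (2025) improve it to $M^{-1/2}$ for time averages and obtain Wasserstein rates for bilinear-plus-Matérn kernels. Their formula for the divergence of the joint drift underlies our Theorem 4(i). Balasubramanian et al. (2026) compare the particle and mean-field flows uniformly in time. These results are upper bounds.

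**Fixed Points.** Liu and Wang (2018), the closest work, show that SVGD fixed points integrate a space of functions exactly. Chen et al. (2026) use such exactness to prove fast integration by stationary MMD points. We use the fixed-point equations to restrict where the particles can lie. The variance collapse studied by Ba et al. (2022) occurs when the dimension is large relative to $M$, whereas we fix the dimension and let $M$ grow.

**Analyticity and Small Supports.** On the line, analyticity forces finite supports for amplitude-constrained channel inputs (Smith, 1971). Zero counting bounds the size of these supports (Dytso et al., 2020) and of mixture likelihood maximizers (Polyanskiy and Wu, 2020), and it bounds the number of periodic orbits of Abel equations (Ilyashenko, 2000). From these counting arguments we take the idea of comparing growth with a lower bound at one point. Combining a Remez inequality with the geometry of algebraic sets follows Yomdin (2011).

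**Other Tools.** Theorem 2(ii) uses the Fourier method of discrepancy theory (Beck and Chen, 1987). Theorem 4 uses the saturated equilibria of Hofbauer (1990) and smoothed Stein solutions in the manner of Gorham and Mackey (2017).

## 7 Limitations and Conclusion

Our bounds do not cover resampling, Adam steps that never settle, or runs stopped before (2) holds. Shrinking the bandwidth polynomially in $M$ also avoids a logarithmic floor. At a fixed bandwidth and target we leave a gap between $1/\log M$ and $1/\sqrt{\log M}$. The constants are not optimized, and the one in Theorem 3 is not explicit. The results therefore do not conflict with the experiments of Haußmann and Kandemir (2026).

For a bounded denoiser and a fixed Gaussian kernel, the gap of settled Stein particles admits no bound that decays polynomially in $M$. With projection onto the return box, it admits no bound that tends to zero.

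**AI Use Statement.** This paper, including its proofs, was written by an AI system. It reports no experiments.

# Supplementary Material

## A Proofs

### A.1 Notation and Tools

**Polynomials.** Let $P$ be a real polynomial on $\mathbb R^d$ of degree at most $n$, and let $U$ be a ball with center $x_0$ and radius $\ell$.

- **(T1)** For measurable $E\subseteq U$ with $|E|>0$, $\sup_U|P|\le(4d|U|/|E|)^n\sup_E|P|$ (Brudnyi and Ganzburg, 1973).
- **(T2)** For $x\notin U$, $|P(x)|\le(2\|x-x_0\|/\ell)^n\sup_U|P|$. This is Chebyshev's growth bound on the line through $x_0$ and $x$.
- **(T3)** If $P\not\equiv0$ and $nr\le\ell$, the $r$-neighborhood of $\{P=0\}\cap U$ has volume at most $C_d(nr/\ell)|U|$ (Wongkew, 1993).

**The Kernel Norm.** Let $\mathcal H$ be the RKHS of $k$, applied componentwise to vector fields. The reproducing property gives

$$
\langle g,\Phi\rangle_{\mathcal H}=\frac1M\sum_i\big[\operatorname{div}g(z_i)+s(z_i)^\top g(z_i)\big].\tag{4}
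$$

At a free equilibrium, therefore, $M\|\Phi\|_{\mathcal H}^2=\sum_i\operatorname{div}\Phi(z_i)$.

The norm is $\|g\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat g|^2/\hat k$, where $\hat k(\omega)=(2\pi h^2)^{d/2}e^{-h^2\|\omega\|^2/2}$. For $d=1$, the reproducing property also gives $\|g'\|_\infty\le\|g\|_{\mathcal H}/h$ and $\|g''\|_\infty\le\sqrt3\|g\|_{\mathcal H}/h^2$.

### A.2 Holes in a Resting Cloud

*Proof of Theorem 1.* Rescale so that $R=1$, and put $N=h^{-2}\ge1$. Assumption 1 gives $\|a_j\|\le\|z_j\|+4(\|z_j\|+B)\le9$. Let $x_0$ be the center of $U$, and define

$$
\phi(z)=h^2\Phi^{(1)}(z)=\frac1M\sum_jk(z_j,z)\big(z^{(1)}-a_j^{(1)}\big),\qquad f=\phi-h^2L^{(1)}.
$$

*A lower bound outside the cloud.* At $x_t=x_0+te_1$, the $j$-th summand is a positive constant times $e^{-N(t-b)^2/2}(t-a)$, with $|b|\le2$ and $|a|\le10$. It is positive for $t\ge12$. Its value at $t=14$ is at most $2e^{-22}<\frac14$ times its value at $t=12$. Since $\|x_{12}-z_j\|\le14$,

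$$
\phi(x_{12})-2\phi(x_{14})+\phi(x_{16})\ge\tfrac12\phi(x_{12})\ge e^{-98N}.
$$

The function $f$ has the same second difference. So one of these three points, $x^*$, satisfies

$$
|f(x^*)|\ge\tfrac14e^{-98N}.\tag{5}
$$

*Polynomial approximation.* Put $\varrho=512d/\theta$ and $K=(\varrho+10)e^{\varrho^2N/2}$. For a real unit vector $v$, the function $\zeta\mapsto\phi(x_0+\zeta v)$ is entire. It is bounded by $K$ on $|\zeta|\le\varrho$, because each kernel factor has modulus at most $e^{N(\operatorname{Im}\zeta)^2/2}$.

Let $n$ be the least integer with $3K2^{-n}<\frac14e^{-98N}$. Then $1\le n\le CN$ for some $C=C(d,\theta)\ge\varrho$. Let $P$ be the Taylor polynomial of $f$ of degree $n$ at $x_0$. It reproduces the affine part exactly, so Cauchy's estimate gives

$$
|f(z)-P(z)|\le K(\|z-x_0\|/\varrho)^n\qquad\text{for }\|z-x_0\|\le\varrho/2.\tag{6}
$$

Put $\epsilon=2K(\ell/\varrho)^n$ and $E=\{z\in U:|P(z)|\le\epsilon\}$. By (2), a particle in $U$ has $|f(z_i)|\le(\ell/\varrho)^n$. By (6) it lies in $E$.

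*The sublevel set is small.* Suppose that $|E|\ge\frac\theta2|U|$. Then (T1) and (T2) give

$$
|P(x^*)|\le(32/\ell)^n(8d/\theta)^n\epsilon=2K2^{-n}.
$$

With (6) we get $|f(x^*)|\le3K2^{-n}$, which contradicts (5). Hence $|E|<\frac\theta2|U|$. In particular, $P^2-\epsilon^2\not\equiv0$.

*Its neighborhood is small.* Let $x\in U\setminus E$ be within $r$ of a particle $z_i$. If $z_i\notin U$, then $x$ is within $r$ of $\partial U$, and such points fill a fraction at most $dr/\ell$ of $U$. If $z_i\in U$, then $z_i\in E$, so the segment from $x$ to $z_i$ meets $\{P^2=\epsilon^2\}\cap U$. By (T3), such points fill a fraction at most $2C_dnr/\ell$. For $r=c\ell/N$ with $c=c(d,\theta)$ small, the two fractions sum to at most $\theta/2$. ∎

### A.3 The Resolution Floor

*Proof of Lemma 1.* Fix a unit vector $e$. Put $x_i=e^\top z_i$, $k_{ij}=k(z_i,z_j)$ and $v=\sigma^2+h^2$. Since $e^\top s(z_j)\le(B-x_j)/\sigma^2$, the equation $e^\top\Phi(z_i)=0$ gives

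$$
(x_i-B)\sum_jk_{ij}\le\frac v{h^2}\sum_jk_{ij}(x_i-x_j).\tag{7}
$$

Let $S(t)=\sum_{i,j}k_{ij}e^{tx_i}$. For fixed $t>0$, put $c_i=e^{tx_i/2}$ and

$$
J(u)=\sum_{i,j}c_ic_jk_{ij}e^{u(x_i-x_j)}=e^{h^2u^2/2}\sum_{i,j}c_ic_j\,k(z_i-h^2ue,z_j).
$$

The last sum is the inner product in $\mathcal H$ of $\sum_jc_jk(z_j,\cdot)$ with one of its translates. So $J(u)\le e^{h^2u^2/2}J(0)$ by Cauchy–Schwarz. The function $\log J$ is convex and even, so $J(t/2)\ge J(0)$ and

$$
(\log J)'(t/2)\le\frac{\log J(t)-\log J(t/2)}{t/2}\le h^2t.
$$

Multiply (7) by $e^{tx_i}$ and sum over $i$. As $J(t/2)=S(t)$,

$$
S'(t)-BS(t)\le\frac v{h^2}J'(t/2)\le vt\,S(t).
$$

With $S(0)\le M^2$, this gives $e^{tx_i}\le S(t)\le M^2e^{Bt+vt^2/2}$. Take $t=2\sqrt{(\log M)/v}$, maximize over $e$, and use $v\le5\sigma^2$. ∎

*Proof of Theorem 2.* In both cases $R\ge\max\{B,h\}$, and the cloud lies in $\{\|z\|\le R\}$, by Lemma 1 in the free case. Apply Theorem 1 with $\theta=\kappa$ to the ball $U$ of Definition 2. The set $E$ of points of $U$ farther than $r=c\ell h^2/R^2$ from all particles has $Q(E)\ge\kappa$.

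Part (i). The distance to the cloud is $1$-Lipschitz. Its mean is $0$ under $\hat\eta$ and at least $\kappa r$ under $Q$.

Part (ii). Convolve the indicator of the open $r/2$-neighborhood of $E$ with a fixed smooth mollifier scaled to radius $r/2$. The result $\psi\ge0$ equals $1$ on $E$ and $0$ at the particles. By Plancherel's theorem, $\int\|\omega\|^{d+1}|\hat\psi|^2\le Cr^{-d-1}\ell^d$. For $\xi=Q-\hat\eta$, Cauchy–Schwarz gives

$$
\kappa^2\le\Big(\int\psi\,d\xi\Big)^2\le Cr^{-d-1}\ell^d\int\frac{|\hat\xi(\omega)|^2}{\|\omega\|^{d+1}}\,d\omega.
$$

For a unit vector $\lambda$, the function $F_\lambda(\tau)=\xi\{\lambda^\top z\le\tau\}$ vanishes outside $[-R,R]$. Its Fourier transform at $t$ has modulus $|\hat\xi(t\lambda)|/|t|$. In polar coordinates, the last integral therefore equals $\pi\int_{S^{d-1}}\int F_\lambda^2\,d\tau\,d\lambda$, which is at most $CR\sup_{\lambda,\tau}F_\lambda(\tau)^2$. Hence $\sup F_\lambda(\tau)^2\ge c\,(r/\ell)^{d+1}\ell/R$. ∎

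*Proof of Corollary 1.* For independent $Y,Y'\sim Q$, the distance $\|Y-Y'\|$ has a unique median $m_Q>0$. If $M\to\infty$ and $W_1(\hat\eta,Q)\to0$, the law of the pairwise distances converges weakly, so their median tends to $m_Q$.

There is thus $c_0>0$ such that, for large $M$, either $W_1(\hat\eta,Q)\ge c_0$ or the median lies in $[m_Q/2,2m_Q]$. In the second case $h^2\asymp1/\log M$, so $h\le2\sigma$. Theorem 2(i) applies with $R^2=O(\log M)$. ∎

### A.4 The Annealed Update and Policy Evaluation

*Proof of Theorem 3.* We show that the volume of the $r$-neighborhood of a fixed cloud tends to $0$ as $r\to0$, uniformly over all fixed clouds. Then one $r>0$ gives $W_1\ge\kappa r$, as in Theorem 2(i). Suppose instead that there are fixed clouds and radii $r_m\to0$ whose neighborhoods have volume bounded below.

*Limit fields.* Every field has the form

$$
\Phi_t(z)=h_t^{-2}\int e^{-\|x-z\|^2/(2h_t^2)}(z-a)\,\nu_t(dx,da),
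$$

with $\nu_t$ a probability measure on the compact set $\mathcal Z\times\{\|a\|\le9B\}$. Along a subsequence, all $\nu_t$ converge weakly, and all $h_t$, $\Lambda$ and $b$ converge. The fields then converge locally uniformly to fields of the same form. These are real analytic and bounded on $\mathbb R^d$. Their first component is positive for $z^{(1)}>9B$, and it tends to $0$ as $z^{(1)}\to\infty$, uniformly in the other coordinates.

*Clipping patterns.* A pattern $\omega$ specifies, for each step and coordinate, whether the coordinate is kept or set to one of its two limits in the box. Let $G_\omega$ be the composition of the $T$ steps with the projections replaced by these choices. It is real analytic. Every interior particle of a fixed cloud solves $\Lambda G_\omega(z)+b=z$ for one of the finitely many patterns.

*No limit equation holds identically.* Otherwise $\Lambda$ is invertible and $G_\omega$ is an invertible affine map. If $\omega$ ever resets the first coordinate, then $G_\omega^{(1)}$ is bounded, which is impossible. If it never does, then $G^{(1)}_\omega(ue_1)-u$ is positive for $u>9B$ and tends to $0$ as $u\to\infty$. No affine function of $u$ has both properties.

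So the solutions in $\mathcal Z$ of the limit equations, together with $\partial\mathcal Z$, form a compact null set. It contains every accumulation point of particles along the subsequence. The $r_m$-neighborhoods of the clouds therefore lie eventually in any given neighborhood of this set. Their volumes tend to $0$, a contradiction. ∎

*Proof of Corollary 2.* The sampler starts from a Gaussian of fixed variance centered in $\mathcal Z$. Each step forms a convex combination of the iterate and its denoiser, and then adds independent Gaussian noise whose variance is set by the grid.

By induction, the point to which the last noise is added has expected norm at most some $C$, which depends only on $d$, $B$ and the grid. This norm is at most $2C$ with probability at least $\frac12$. So the density of the sampler law in the interior of $\mathcal Z$ has a positive lower bound that depends only on the fixed quantities. The law is spread with fixed parameters, and Theorem 2(i) or Theorem 3 applies. ∎

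### A.5 The Matching Example

Here $h=\sigma\in[1/\log M,1]$, $B=\sqrt d$ and $R=\sqrt d+5\sigma\sqrt{\log M}$. Constants depend only on $d$, and $M$ is large.

The target $\bar p=\mathsf H_\sigma\eta^\pi$ is the $d$-fold product of an even log-concave density $p\le\frac12$. We write $s=p'/p$ for the score of one coordinate and $u(y)=1+(1-|y|)_+/\sigma$. Note that $u(y+t)\le u(y)(1+|t|/\sigma)$.

**Lemma 2 (The smoothed uniform law).** We have $p\ge\frac15$ on $[-1,1]$ and $-\sigma^{-2}\le s'\le0$. Moreover,

$$
|s'(y)|\le C\sigma^{-2}u(y)^{-3},\qquad\int_{|y|}^\infty(1+t)p(t)\,dt\le4\sigma u(y)p(y).\tag{8}
$$

*Proof.* On $[-1,1]$ we have $p\ge p(1)\ge\frac12\Pr(0\le\mathcal N(0,1)\le2)>\frac15$. Log-concavity gives $s'\le0$. Also, $s'+\sigma^{-2}$ is $\sigma^{-4}$ times a posterior variance, hence nonnegative.

This proves the first bound in (8) for $|y|\ge1$. For $|y|<1$ it follows from $s'=p''/p-(p'/p)^2$ and Gaussian decay. Indeed, $p'(y)=\frac12[\varphi_\sigma(y+1)-\varphi_\sigma(y-1)]$, where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$.

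For $t\ge1$ we have $s(t)\le-(t-1)/\sigma^2$. So for $y\ge1$,

$$
\int_y^\infty p\le\sqrt{\pi/2}\,\sigma p(y),\qquad\int_y^\infty(t-1)p\le\sigma^2p(y).
$$

These give the second bound for $y\ge1$. For $0\le y<1$, the interval $[y,1]$ adds at most $2(1-y)p(y)$, and $p(1)\le p(y)$. ∎

**Lemma 3 (From the kernel norm to $W_1$).** A cloud in $\{\|z\|\le R\}$ with $\|\Phi\|_{\mathcal H}\le M^{-1/(3d)}$ satisfies (3).

*Proof.* Put $\delta=(\log M)^{-1/2}$. Let $V_0$ have independent coordinates with density proportional to $(\sin(t/8)/t)^8$. It has six finite moments, and its characteristic function vanishes outside $[-1,1]^d$. Let $V=d\sigma\delta V_0$, let $Z\sim\hat\eta$ be independent of $V$, and put $X=Z+V$.

With $v(x)=1+\min\{\|x\|,R\}$, define the finite quantity

$$
\Delta=\sup\big\{|\mathbb Ef(X)-\bar p(f)|:\ f\text{ continuous},\ |f|\le v\big\}.
$$

*Stein solutions.* Fix such an $f$. Let $f_l$ be its average under $p$ over the coordinates after the $l$-th, and put $D_l=f_l-f_{l-1}$. Then $f-\bar p(f)=\sum_lD_l$, and $D_l$ has mean zero in coordinate $l$. It satisfies $|D_l|\le CR$ and $|D_l(x^{(<l)},t)|\le Cv(x)(1+|t|)$.

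Let $\chi_l(x)$ indicate that all coordinates other than the $l$-th lie in $[-2R,2R]$, and set

$$
g_l(x)=-\frac{\chi_l(x)}{p(x^{(l)})}\int_{x^{(l)}}^\infty D_l(x^{(<l)},t)\,p(t)\,dt.
$$

Then $\partial_lg_l+s(x^{(l)})g_l=\chi_lD_l$. Since $D_l$ has mean zero, we may integrate over whichever tail avoids $0$. So (8) and $\sigma u\le2$ give

$$
|g_l(x)|\le C\sigma u(x^{(l)})v(x),\qquad|g_l(x)|\le\frac{CR\,\chi_l(x)}{1+|x^{(l)}|}.
$$

In particular, $\partial_lg_l$ is bounded and $\|g_l\|_{L^2}\le CR^{(d+1)/2}$. Let $\tilde g(z)=\mathbb Eg(z+V)$. By (4),

$$
\mathbb Ef(X)-\bar p(f)=\langle\tilde g,\Phi\rangle_{\mathcal H}+\sum_l\mathbb E\big[((1-\chi_l)D_l)(X)\big]+\sum_l\mathbb E\big[(s(X^{(l)})-s(Z^{(l)}))g_l(X)\big].\tag{9}
$$

*The first term.* On the spectrum of $\tilde g$ we have $\sigma^2\|\omega\|^2\le(\log M)/d$. So $\|\tilde g\|_{\mathcal H}\le C\sigma^{-d/2}R^{(d+1)/2}M^{1/(4d)}$. The term is at most $M^{-1/(12d)}$ times a power of $\log M$, and hence at most $\sigma\delta$.

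*The second term.* By Markov's inequality, it is at most $CR\Pr(\|V\|>R)\le C\sigma\delta$.

*The third term.* Put $\psi_l(x)=u(x^{(l)})^{-2}v(x)$ and $Y=\|V\|/\sigma$. By (8),

$$
|s(X^{(l)})-s(Z^{(l)})|\,|g_l(X)|\le CY(1+Y)^5\psi_l(Z).
$$

By independence, the expectation of the right side is at most $C\delta\,\mathbb E\psi_l(Z)$. Since $\psi_l(X)\ge(1+Y)^{-3}\psi_l(Z)$, we also have $\mathbb E\psi_l(Z)\le C\,\mathbb E\psi_l(X)$.

The function $\psi_l$ is admissible in the definition of $\Delta$. Moreover $\bar p(\psi_l)\le C\sigma$, by $\int_{-1}^1u^{-2}\le2\sigma$ and (8) at $y=1$. So the third term is at most $C\delta(\sigma+\Delta)$.

*Conclusion.* Now (9) gives $\Delta\le C\delta(\sigma+\Delta)$, so $\Delta\le C\sigma\delta$ for large $M$. Let $f$ be $1$-Lipschitz with $f(0)=0$. Its composition with the projection onto $\{\|z\|\le R\}$ is admissible, so

$$
|\hat\eta(f)-\bar p(f)|\le\mathbb E\|V\|+\Delta+\bar p\big((\|x\|-R)_+\big).
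$$

For a standard Gaussian vector $\xi$, the last term is at most $\sigma\,\mathbb E(\|\xi\|-5/\delta)_+\le d\sigma\delta$. ∎

*Proof of Theorem 4.* Part (i). Let $\mathbb F$ be the joint drift on $\mathbb R^{dM}$. It is smooth and grows at most linearly, so its flow consists of diffeomorphisms.

Let $S_m$ be the set of clouds whose forward trajectory stays in $\{\|z_{1:M}\|\le m,\ \operatorname{div}\mathbb F\ge1/m\}$. This set is compact and forward invariant. Liouville's formula gives $|S_m|\ge e^{1/m}|S_m|$, so it is null. A trajectory that converges to a point of positive divergence lies in some $S_m$ at an integer time. So for almost every start, any limit is a free equilibrium with $\operatorname{div}\mathbb F\le0$.

The self-interaction of particle $i$ contributes $s'(z_i^{(l)})/M$ per coordinate to $\operatorname{div}\mathbb F$, and $1/(Mh^2)$ per coordinate to $\operatorname{div}\Phi(z_i)$. All other terms agree. At such a limit, (4) and Lemma 2 give

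$$
0\ge\operatorname{div}\mathbb F=\sum_i\operatorname{div}\Phi(z_i)-\frac d{h^2}+\frac1M\sum_{i,l}s'(z_i^{(l)})\ge M\|\Phi\|_{\mathcal H}^2-\frac{2d}{\sigma^2}.
$$

Lemmas 1 and 3 now give (3).

Part (ii). Write $M=m^d$. We first construct an equilibrium of $m$ particles on the line, where $B=1$.

*A fixed-point problem.* For large $L$, parametrize ordered clouds by $z_1\in[-mL-1,mL+1]$ and the gaps $y_i=z_{i+1}-z_i\in[0,L]$. Assign to these coordinates the continuous functions

$$
\Gamma_0=\frac1m\sum_i\Phi(z_i)=\frac1{m^2}\sum_{i,j}k_{ij}s(z_j),\qquad\Gamma_i=\int_0^1\Phi'(z_i+ty_i)\,dt.
$$

Apply Brouwer's theorem to the map that adds $\Gamma$ to the coordinates and projects back. At a fixed point, each $\Gamma_i$ is nonpositive unless its coordinate is at the upper limit, and nonnegative unless it is at the lower limit.

If $z_1$ is at its upper limit, all scores are negative. If it is at its lower limit, all are positive. Both cases contradict these signs, so $\Gamma_0=0$. Moreover $\Phi(z_{i+1})-\Phi(z_i)=y_i\Gamma_i\ge0$. The velocities are thus nondecreasing and sum to zero.

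*No gap equals $L$.* Suppose that $y_i=L$. By reflection we may assume $z_{i+1}\ge L/2$. Repulsion cancels within the right block, so

$$
0\le m\sum_{l>i}\Phi(z_l)=\sum_{l,j>i}k_{lj}s(z_j)+\sum_{l>i\ge j}k_{lj}\Big(s(z_j)+\frac{z_l-z_j}{\sigma^2}\Big).
$$

The first sum is at most $(1-L/2)/\sigma^2$. With $t=z_l-z_j$, each term of the second is at most $e^{-t^2/(2\sigma^2)}(1+2t)/\sigma^2$, which is bounded independently of $L$. This is a contradiction for large $L$.

Hence $\Gamma_i\le0$ for all $i\ge1$, and all velocities vanish.

*The kernel norm.* For $i<m$, $\Gamma_i\le0$ implies $\Phi'(z_i)\le\frac12y_i\|\Phi''\|_\infty$. Lemma 1 gives $\sum_iy_i\le2R$. So

$$
m\|\Phi\|_{\mathcal H}^2=\sum_i\Phi'(z_i)\le R\|\Phi''\|_\infty+\|\Phi'\|_\infty\le\frac{3R}{\sigma^2}\|\Phi\|_{\mathcal H}.
$$

*The product cloud.* Take the $d$-th Cartesian power of this cloud. The $l$-th component of its field is the one-dimensional field in coordinate $l$, times the factor $\frac1m\sum_jk(z_j,\cdot)$ in each other coordinate. So the power is a free equilibrium. Each factor has kernel norm at most $1$, so its field has norm at most $3\sqrt dR/(m\sigma^2)\le M^{-1/(3d)}$. Lemmas 1 and 3 give (3).

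Part (iii). The upper bound is (3). For the lower bound, $\bar p\ge5^{-d}$ on $\mathcal Z$, so the target is $(1,\kappa)$-spread with $\kappa$ depending only on $d$. Apply Theorem 2(i) with $h^2=1/\log M$ and $R=\sqrt d+5$. ∎
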